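# Why ask for confidence? The number of forecasters needed by meta-prediction algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Surprisingly Popular and Surprisingly Confident (SC) algorithms compare an average report with the crowd's prediction of that average. The first uses votes and the second uses probabilities, but any response scale could be used. We ask which scale is best when the crowd is finite. We study binary questions answered by Bayesian forecasters who share a prior, receive conditionally independent and identically distributed signals, and make exact meta-predictions. We bound the error of SC at every crowd size using only the prior and the slope of the meta-prediction line. For each prior and slope, no scale has a better worst-case error exponent. As the target error tends to zero, SC needs at most $2/(1-\ln 2)\approx 6.52$ times as many forecasters as the optimal Bayesian aggregator when the prior is unbiased, and at most twice as many in symmetric problems. Both constants are sharp, and we find the sharp constant for every other prior. On every other bounded scale whose endpoints denote certainty, the worst-case ratio is infinite. Such an algorithm errs with probability bounded away from zero in arbitrarily large crowds in which almost everyone knows the answer.

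*Key words:* meta-predictions, wisdom of crowds, expertise, error exponents, aggregation

## 1. Introduction

A crowd can reveal the answer to a question even when most of its members are wrong. The Surprisingly Popular (SP) algorithm of Prelec et al. (2017) asks each forecaster for a vote and a prediction of the average vote, and selects the answer that does better than predicted. Wilkening, Martinie, and Howe (WMH, 2022) replace the vote with a probability. Their Surprisingly Confident (SC) algorithm is also correct in an infinite crowd and, unlike SP, it always leverages expertise.

The argument for infinite crowds uses nothing special about votes or probabilities. It works for any strictly increasing transformation of a forecaster's belief. Infinite crowds therefore cannot tell a designer which question to ask. In this paper we treat the response scale as a choice. We ask which scale needs the fewest forecasters, and how many more it needs than an aggregator who knows the environment.

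Existing results leave both questions open. WMH show that, with an unbiased prior, SC puts more limiting weight on the correct answer than SP. They compare sample sizes through simulations and examples. Pan et al. (2023) study regret with two experts, Hosseini et al. (2024) bound the sample size of SP voting in parametric ranking models, and Ai et al. (2025) compare the expected margins of SP and majority voting. The closest result comes from hypothesis testing. With an unbiased prior, SC coincides with the Hellinger test of Suresh (2020), who shows that this test has optimal sample complexity up to a constant factor. That work does not determine the factor, and it does not consider biased priors or the choice of scale.

We use the model of WMH. The question is binary, forecasters are Bayesian with a common prior, signals are independent and identically distributed given the state, and meta-predictions are exact. In this model the probability meta-prediction is a linear function of a forecaster's own probability, and WMH use the fixed point of this line to estimate the prior.

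Our first result is that the *slope* of the same line tells the designer how many forecasters suffice. We bound the error of SC at every crowd size in terms of the prior and the slope. No scale has a better worst-case error exponent, even if it is tailored to the environment.

Our second result gives the exact cost of using SC. Let $r$ be the prior probability of the more likely answer. As the target error tends to zero, the worst-case ratio between the crowd needed by SC and the crowd needed by the optimal aggregator is

$$\frac{1}{1-r+r\ln r}.$$

The ratio is about 6.52 for an unbiased prior, and it falls to exactly 2 in symmetric problems. For a given prior and slope, one information service is both the worst for SC and the best for the optimal aggregator. This coincidence yields the exact constant.

Our third result is that SC is the only algorithm of its kind with a finite ratio. We consider all bounded scales whose endpoints denote certainty. Each scale other than the probability itself fails with probability bounded away from zero in some arbitrarily large, almost perfectly informed crowds. For example, suppose the prior is unbiased, 99% of the population knows the answer, and the rest know nothing. SP then errs 0.5% of the time with one forecaster and 26.8% of the time with a hundred. We also show that the probability is the only deterministic scale that always leverages expertise. In symmetric problems, SC has an error exponent at least as large as those of SP and majority voting.

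Our impossibility results concern algorithms that add up individual surprises. Other procedures estimate the meta-prediction line itself (Chen et al. 2021, Libgober 2021). With exact reports, two forecasters with different beliefs reveal the line and hence the prior, after which log-odds weighting is optimal (Nitzan and Paroush 1982). Our constants measure what is lost by simply comparing two averages.

Section 2 presents the theory, Section 3 gives numerical illustrations, and Section 4 concludes. Proofs are in the Appendix.

## 2. Theory

An event is true ($T$) with prior probability $p\in(0,1)$ and false ($F$) otherwise. Let $r=\max\{p,1-p\}$. Each of $N$ forecasters draws a signal from a commonly known *information service* $Q$ with finitely many signals. Draws are independent given the state. This covers populations of experts and novices, since drawing a type and then a signal is itself an information service.

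As in WMH, we identify a signal with the posterior $s$ that it induces. A service is then a finitely supported distribution of $s\in[0,1]$ with mean $p$. We write $\mathbb E$ for this ex ante expectation. By Bayes rule,

$$\mathbb E[f(s)\mid T]=\frac{\mathbb E[s f(s)]}{p},\qquad \mathbb E[f(s)\mid F]=\frac{\mathbb E[(1-s)f(s)]}{1-p}. \tag{1}$$

A problem is *unbiased* if $p=1/2$. It is *symmetric* if, in addition, $s$ and $1-s$ have the same ex ante distribution.

Let $\Delta=\operatorname{Var}(s)/(p(1-p))$. Equation (1) gives $\mathbb E[s\mid T]=p+\Delta(1-p)$ and $\mathbb E[s\mid F]=p(1-\Delta)$. A forecaster with posterior $s$ therefore predicts that the average probability will be

$$M^P(s)=p+\Delta(s-p).$$

We call $\Delta$ the **slope** of the service. We assume $0<\Delta<1$, which excludes only populations that are entirely uninformed or entirely informed. Note that

$$\mathbb E[s(1-s)]=p(1-p)(1-\Delta). \tag{2}$$

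### 2.1. Response scales and surprise algorithms

**Definition 1.** A **scale** $R$ assigns to each posterior $s\in[0,1]$ a finitely supported distribution of reports in $[0,1]$. The report is 0 when $s=0$ and 1 when $s=1$. We write $c(s)$ for the mean report.

Forecasters draw their reports independently given their posteriors. Let $m_T$ and $m_F$ be the expected reports in the two states. A forecaster's meta-prediction of the average report of others is

$$M(s)=s\,m_T+(1-s)\,m_F.$$

Her **contribution** $Y$ is her report minus $M(s)$. The **$R$-algorithm** predicts true if $\sum_i Y_i>0$ and false otherwise.

The vote scale, with a fair coin at $s=1/2$, gives SP. The **confidence scale**, which reports $s$ itself, gives SC. Rating scales and distorted probabilities are further examples.[^1] Under SC we have $Y=(1-\Delta)(s-p)$, so SC predicts true exactly when the average posterior exceeds the prior.

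For every scale,

$$\mathbb E[Y\mid T]=(m_T-m_F)\,\mathbb E[1-s\mid T],\qquad \mathbb E[Y\mid F]=-(m_T-m_F)\,\mathbb E[s\mid F].$$

A strictly increasing $c$ has $m_T>m_F$, so every such scale is correct in an infinite crowd.

Every scale also satisfies $\mathbb E Y=0$, because a Bayesian does not expect to be surprised in either direction. More generally, a **surprise algorithm** is any rule that predicts true when $\sum_iY_i>0$, where $Y_i$ is a finitely valued and possibly randomised function of forecaster $i$'s signal with $\mathbb EY_i=0$. The function is common to all forecasters and randomisations are independent. It may depend on $p$ and $Q$, but not on $N$.

Let $e_N$ be an algorithm's ex ante probability of error. Let $e_N^*$ be the smallest error attainable by an aggregator who knows $p$ and $Q$ and sees all $N$ signals.

**Definition 2.** The **error exponent** of an algorithm is $I=\lim_N -N^{-1}\ln e_N$, and $I^*$ is defined likewise from $e_N^*$. The **price** of an algorithm on a class of problems is the supremum of $I^*/I$ over the class.

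The limits exist by the theorems of Cramér and Chernoff (Chernoff 1952, Dembo and Zeitouni 1998). The ratio $I^*/I$ is the limiting ratio of the crowd sizes needed to reach the same small error.

### 2.2. Slope and accuracy

For $u\in(0,1)$, define

$$\delta(u)=\frac{\Delta}{1-u+u\Delta},\qquad \Phi(u,\Delta)=\ln\frac1{1-\Delta}-u\,\delta(u)\ln\frac{1}{u(1-\Delta)}.$$

These quantities come from the **one-sided service** $Q^\circ$. Under $Q^\circ$, a forecaster finds conclusive evidence with probability $\delta(p)$ when the event is true, and finds nothing otherwise. Her posterior is 1 or $p(1-\Delta)$, so the slope is $\Delta$. The next lemma shows that this service is the hardest one for SC in state $T$.

**Lemma 1.** *Let $a=p(1-\Delta)$ and $\lambda=\ln(1/a)/(1-a)$. Every service with prior $p$ and slope $\Delta$ satisfies*

$$\mathbb E[e^{-\lambda(s-p)}\mid T]\le e^{-\Phi(p,\Delta)}.$$

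*For $Q^\circ$, we have $\min_{t\in\mathbb R}\mathbb E[e^{-t(s-p)}\mid T]=e^{-\Phi(p,\Delta)}$.*

The proof bounds a function by a quadratic, as in Bennett (1962) and Hoeffding (1963). Here the moments are known under the ex ante distribution, while the error occurs under a conditional one.

**Lemma 2.** *Every symmetric service with slope $\Delta$ has a $k>0$ such that $\mathbb E[e^{-k(2s-1)}\mid T]\le\sqrt{1-\Delta}$.*

**Lemma 3.** *The function $\Phi(u,\Delta)$ is strictly decreasing in $u$. With $\eta(r)=1-r+r\ln r>0$,*

$$\Phi(r,\Delta)\ \ge\ \eta(r)\ln\frac1{1-\delta(r)},$$

*and the ratio of the two sides tends to one as $\Delta\to0$.*

These lemmas give a guarantee that holds at every crowd size.

**Proposition 1.** *For every service with prior $p$ and slope $\Delta$, and every $N$,*

$$e_N^{SC}\le e^{-N\Phi(r,\Delta)}\le(1-\Delta)^{\eta(r)N}.$$

*If the problem is symmetric, then $e_N^{SC}\le(1-\Delta)^{N/2}$.*

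The bound requires no knowledge of how many experts there are or what they observe. Its exponent cannot be improved by asking a different question.

**Proposition 2.** *For every $p$ and $\Delta$, there is a service with this prior and slope on which every surprise algorithm has $I\le\Phi(r,\Delta)$. For every $\Delta$, there is a symmetric service with this slope on which every surprise algorithm has $I\le\frac12\ln\frac1{1-\Delta}$.*

Thus, for each prior and slope, SC maximises the worst-case error exponent among surprise algorithms. The intuition is that the hardest services for SC have only two signals. On two points, every function with mean zero is a multiple of $s-p$, so no other scale can do better there.

### 2.3. The price of comparing averages

We now compare SC with the optimal aggregator. The slope also limits what that aggregator can achieve.

**Lemma 4.** *For every service with prior $p$ and slope $\Delta$, and every $n$,*

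$$e_n^*\ge p(1-p)\,(1-\delta(r))^n.$$

*If the problem is symmetric, then $e_n^*\ge\frac14(1-\Delta)^n$.*

The first rate is attained by the one-sided service whose evidence favours the more likely answer. This is also the service on which SC does worst. A single conclusive report satisfies the optimal aggregator, whereas SC waits until such reports exceed their ex ante expected share.[^2]

**Proposition 3.** *The price of SC on the problems with prior $p$ is exactly*

$$K=\frac1{1-r+r\ln r},$$

*and no surprise algorithm has a lower price on these problems. The price of SC on symmetric problems is exactly $K=2$. In both cases,*

$$e_N^{SC}\le \frac{e_n^*}{p(1-p)}\qquad\text{whenever } N\ge Kn .$$

For an unbiased prior, $K=2/(1-\ln2)$. This is also the sharp constant, in the sense of error exponents, for the Hellinger test on finite alphabets. As $r\to1$, the price grows like $2/(1-r)^2$. A biased prior does not stop a surprise algorithm from finding the truth, but in the worst case it makes the truth much more expensive.

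### 2.4. The uniqueness of the confidence scale

Proposition 2 leaves open whether other scales do nearly as well as SC. In the worst case they do not.

**Proposition 4.** *Fix $p$ and a scale $R$ other than the confidence scale. There are a novice service and constants $\kappa\in(0,1/2)$ and $\gamma>0$ such that the following holds for every $N$. If each forecaster is a novice with probability $\kappa/N$ and is fully informed otherwise, then the $R$-algorithm with $N$ forecasters errs with probability at least $\gamma$.*

*The novice service can be taken to be symmetric when $p=1/2$. The price of the $R$-algorithm is infinite at every prior, and also on symmetric problems.*

To see why, consider a population in which almost everyone knows the answer. An expert is barely surprised by her own report, since she expects nearly everyone to agree with her. A novice expects the average report to be close to $s$, because the experts will all report 1 with probability $s$. If the scale makes her report something other than $s$, she registers a large surprise that reflects only the scale. One such novice can outweigh all the experts. The confidence scale is the only one on which this spurious surprise vanishes.

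The same force determines which scales leverage expertise. Suppose that experts draw from a service that is more informative than that of novices in the sense of Blackwell (1953). Following WMH, with weak inequalities, an algorithm **leverages expertise** if an expert's expected contribution is at least a novice's in state $T$ and at most a novice's in state $F$.

**Proposition 5.** *Fix $p$. The $R$-algorithm leverages expertise for all such pairs of services and all proportions of experts if and only if $c(s)=s$ for every $s$. In particular, SC is the only algorithm with a deterministic scale that does so.*

Sufficiency is Proposition 4 of WMH. Necessity extends to all scales their observation that SP can underweight experts when experts are numerous.

### 2.5. Problem-by-problem comparisons

The results so far concern worst cases. In symmetric problems, SC also dominates a natural family of scales on each individual problem.

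**Definition 3.** A scale is **overconfident** if $c(1-s)=1-c(s)$ for all $s$ and $(c(s)-\frac12)/(s-\frac12)$ is nonincreasing on $(\frac12,1]$.

The vote scale is overconfident. So is any symmetric scale whose mean report is concave on $[\frac12,1]$.

**Proposition 6.** *In every symmetric problem, the error exponent of SC is at least that of SP, of majority voting, and of the $R$-algorithm for every overconfident scale $R$.*

Optimal log-odds weights favour strong signals more than SC does, and overconfident scales favour them less. After rescaling, the SC weights lie between the two at every signal. For symmetric problems, Proposition 6 is a rigorous large-sample counterpart to the simulations in Appendix A of WMH.

## 3. A Numerical Exploration of the SP and SC algorithms

This section evaluates the formulas above and uses no new data.

### 3.1. Guaranteed crowd sizes

Table 1 gives the crowd size at which Proposition 1 guarantees 97.5% accuracy, the target used by WMH. The priors 0.68 and 0.74 are those that WMH estimate for their quiz and states data. The slopes are illustrative.

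**Table 1.** Price of SC and crowd sizes sufficient for 97.5% accuracy.

| Class of problems | Price | $\Delta=0.05$ | $\Delta=0.2$ | $\Delta=0.5$ |
|---|---|---|---|---|
| Symmetric | 2 | 144 | 34 | 11 |
| Unbiased | 6.52 | 233 | 53 | 16 |
| Prior 0.68 | 17.3 | 396 | 89 | 27 |
| Prior 0.74 | 26.9 | 500 | 112 | 34 |

### 3.2. Easy problems

Let $p=1/2$. Suppose that 99% of the population is fully informed and that the rest are uninformed and vote by tossing a coin. In SP, an expert contributes $0.005$ toward the correct answer and a novice contributes $\pm0.5$. With one forecaster, SP errs with probability $0.005$.

With a hundred forecasters, SP errs exactly when more novices vote wrongly than correctly, apart from the event that there are no experts. Its error is therefore, up to $10^{-200}$,

$$\frac12\left(1-\sum_{j=0}^{50}\frac{100!}{(j!)^2(100-2j)!}\,0.005^{2j}\,0.99^{100-2j}\right)\approx0.268 .$$

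SC errs only when there are no experts, an event of probability $10^{-200}$.

This advantage requires accurate reports. Suppose that each SC contribution may differ from its Bayesian value by up to $\xi$. An error in state $T$ then implies $\sum_i(s_i-p)\le N\xi/(1-\Delta)$. By Lemma 1 and Markov's inequality, its probability is at most

$$\exp\left\{-N\left[\Phi(p,\Delta)-\frac{\lambda\xi}{1-\Delta}\right]\right\}.$$

The guarantee thus survives small reporting errors, but the tolerance shrinks to zero as $\Delta\to1$. This may help to explain why WMH find that SC performs poorly on their easiest questions. We have not tested this explanation.

## 4. Conclusion

Many response scales identify the truth in an infinite crowd, but finite crowds single out the probability. In the Bayesian model studied here, SC has the best worst-case error exponent among surprise algorithms at every prior and slope. It comes within an exactly known factor of the optimal aggregator, and no other scale in the sense of Definition 1 comes within any finite factor.

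Two questions remain. First, our uniqueness result uses nearly perfect crowds. When the slope is bounded away from one, other scales may match the guarantee of SC, although they cannot improve its exponent. Second, Proposition 6 compares exponents, and we do not know whether the comparison holds at every crowd size.

## References

Ai R, Pan Y, Simchi-Levi D, Tambe M, Xu H (2025) Beyond majority voting: LLM aggregation by leveraging higher-order information. arXiv:2510.01499.

Bennett G (1962) Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57(297):33–45.

Blackwell D (1953) Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24(2):265–272.

Chen YC, Mueller-Frank M, Pai MM (2021) The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.

Chernoff H (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23(4):493–507.

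Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. (Springer).

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Hosseini H, Mandal D, Puhan A (2024) Surprisingly popular voting for concentric rank-order models. arXiv:2411.08367.

Libgober J (2021) Identifying wisdom (of the crowd): A regression approach. arXiv:2105.07097.

Nitzan S, Paroush J (1982) Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review* 23(2):289–297.

Pan Y, Chen Z, Kong Y (2023) Robust decision aggregation with second-order information. arXiv:2311.14094.

Prelec D, Seung HS, McCoy J (2017) A solution to the single-question crowd wisdom problem. *Nature* 541(7638):532–535.

Suresh AT (2020) Robust hypothesis testing and distribution estimation in Hellinger distance. arXiv:2011.01848.

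Sutskover I, Shamai S, Ziv J (2005) Extremes of information combining. *IEEE Transactions on Information Theory* 51(4):1313–1325.

Wilkening T, Martinie M, Howe PDL (2022) Hidden experts in the crowd: Using meta-predictions to leverage expertise in single-question prediction problems. *Management Science* 68(1):487–508.

## Appendix: Proofs

We prove the lemmas first and then the propositions. Exchanging the two states sends $s$ to $1-s$ and $p$ to $1-p$, and leaves $\Delta$ unchanged.

We use Cramér's theorem in the following form (Dembo and Zeitouni 1998, Section 2.2). If $Y_1,Y_2,\dots$ are independent copies of a finitely valued variable $Y$, then

$$\lim_N \frac1N\ln\Pr\Big(\sum_{i\le N}Y_i\le0\Big)=\ln\inf_{t\ge0}\mathbb E e^{-tY}. \tag{3}$$

If $\Pr(Y<0)>0$, the limit is the same for the event $\sum_{i\le N} Y_i<0$. Indeed, that event has probability at least $\Pr(\sum_{i<N}Y_i\le0)\Pr(Y<0)$.

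In symmetric problems we write $x=2s-1$, so that $\mathbb Ex^2=\Delta$. Let $\varphi_x(w)=\cosh w-x\sinh w$. By (1) and symmetry, every odd function $w(\cdot)$ satisfies

$$\mathbb E[e^{-w(x)}\mid T]=\mathbb E[(1+x)e^{-w(x)}]=\mathbb E\big[\varphi_{|x|}(w(|x|))\big]. \tag{4}$$

For $0\le x<1$, the function $\varphi_x$ is convex and attains its minimum $\sqrt{1-x^2}$ at $w=\operatorname{artanh}x$. The function $\varphi_1(w)=e^{-w}$ is decreasing.

### Lemmas 1–4

**Proof of Lemma 1.** Let $h(s)=se^{-\lambda s}$. The definition of $\lambda$ gives $h(a)=h(1)$. Since $\ln(1/a)<1/a-1$, we have $\lambda a<1$ and hence $h'(a)>0$. Define the concave quadratic

$$q(s)=h(a)+h'(a)\,\frac{(s-a)(1-s)}{1-a},$$

and let $f=q-h$ on $\mathbb R$. Then $f$ has a zero of multiplicity at least two at $a$, and a zero at 1.

The third derivative $f'''(s)=-\lambda^2(3-\lambda s)e^{-\lambda s}$ has one zero, which is simple. By Rolle's theorem, $f$ has at most four real zeros counted with multiplicity. Moreover, $f\to+\infty$ as $s\to-\infty$ and $f\to-\infty$ as $s\to+\infty$, so the number of zeros is odd. There are therefore exactly three: a double zero at $a$ and a simple zero at 1. It follows that $f\ge0$ on $(-\infty,1]$.

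By (2), $\mathbb E[(s-a)(1-s)]=p(1-p)(1-\Delta)-a(1-p)=0$. Hence $\mathbb Eh(s)\le\mathbb Eq(s)=h(a)$. Using (1),

$$\mathbb E[e^{-\lambda(s-p)}\mid T]=\frac{e^{\lambda p}}p\,\mathbb Eh(s)\le\frac ap\,e^{\lambda(p-a)}=(1-\Delta)e^{\lambda p\Delta}=e^{-\Phi(p,\Delta)}.$$

For $Q^\circ$, the function $h$ is constant on the support $\{a,1\}$, so equality holds. The convex function $t\mapsto\mathbb E[e^{-t(s-p)}\mid T]$ has derivative $-(e^{\lambda p}/p)\,\mathbb E[(s-p)h(s)]=0$ at $t=\lambda$. Thus $\lambda$ is its minimiser. ∎

**Proof of Lemma 2.** Let $k=\operatorname{artanh}(\sqrt\Delta)/\sqrt\Delta$ and define

$$G(y)=\cosh(k\sqrt y)-\sqrt y\,\sinh(k\sqrt y)=1+\sum_{j\ge1}\frac{k^{2j-1}(k-2j)}{(2j)!}\,y^j .$$

By (4), $\mathbb E[e^{-kx}\mid T]=\mathbb EG(x^2)$. On $[0,1]$ we have $G(y)\ge\sqrt{1-y}$, with equality at $y=\Delta$. The tangent line $L$ to $\sqrt{1-y}$ at $\Delta$ is therefore also tangent to $G$. It suffices to show that $G\le L$ on $[0,\infty)$, since then $\mathbb EG(x^2)\le L(\Delta)=\sqrt{1-\Delta}$.

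Write $f=L-G=\sum_{j\ge0}b_jy^j$, so that $f(\Delta)=f'(\Delta)=0$. Strict concavity of $\sqrt{1-y}$ gives $b_0=L(0)-1>0$. For $j\ge2$, the coefficient $b_j$ has the sign of $2j-k$. Some coefficient is negative, because $f(\Delta)=0$. Whatever the sign of $b_1$, the negative coefficients occupy a block of consecutive indices $i\le j\le l$ with $i\ge1$.

For $y>0$, consider

$$y^{\,i+1-l}\,\frac{d}{dy}\big(y^{-i}f(y)\big)=\sum_{j\ge0}(j-i)\,b_j\,y^{\,j-l}.$$

Terms with $j\le l$ have a nonpositive coefficient and a nonpositive exponent. Terms with $j>l$ have a nonnegative coefficient and a positive exponent. Each term is thus nondecreasing in $y$, and the term with $j=0$ is strictly increasing.

The sum vanishes at $\Delta$, so it is negative below $\Delta$ and positive above it. Hence $y^{-i}f(y)$ attains its minimum at $\Delta$, where it is zero. Together with $f(0)>0$, this gives $f\ge0$. ∎

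**Proof of Lemma 3.** With $a=u(1-\Delta)$,

$$\Phi(u,\Delta)=\ln\frac1{1-\Delta}-\frac{\Delta}{1-\Delta}\cdot\frac{a\ln(1/a)}{1-a}.$$

The last fraction has derivative $[\ln(1/a)-(1-a)]/(1-a)^2>0$ in $a$. This proves the first claim. Also $\eta(r)>0$, since $\ln(1/r)<1/r-1$.

Write $\delta=\delta(r)$. Since $(1-\delta)/(1-r\delta)=1-\Delta$,

$$\Phi(r,\Delta)=r\delta\ln r+(1-r\delta)\ln\frac{1-r\delta}{1-\delta}=:D(\delta).$$

We have $D(0)=0$. With $z=1/(1-\delta)\ge1$,

$$D'(\delta)=(1-r)z-r\ln\Big(1+z\,\frac{1-r}r\Big)\ \ge\ (1-r)z-rz\ln\frac1r=\frac{\eta(r)}{1-\delta}.$$

The inequality is Bernoulli's, $1+zb\le(1+b)^z$, with $b=(1-r)/r$. Integrating from 0 gives the stated bound. The inequality is an equality at $\delta=0$, and $\delta\to0$ as $\Delta\to0$, so the ratio of the two sides tends to one. ∎

**Proof of Lemma 4.** Let $u=s/p$ and $v=(1-s)/(1-p)$. Then

$$\mathbb Eu=\mathbb Ev=1,\qquad pu+(1-p)v=1,\qquad \mathbb E[uv]=1-\Delta.$$

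As a reference measure, draw $s_1,\dots,s_n$ independently from the ex ante distribution. By (1), the distributions of the signal profile in the two states have densities $U=\prod_iu_i$ and $V=\prod_iv_i$ with respect to this measure.

Let $W=pU+(1-p)V$, and read $UV/W$ as zero when $UV=0$. Using $\min\{A,A'\}\ge AA'/(A+A')$ and then the Cauchy–Schwarz inequality,

$$e_n^*=\mathbb E\min\{pU,(1-p)V\}\ \ge\ p(1-p)\,\mathbb E\frac{UV}{W}\ \ge\ p(1-p)\,\frac{(\mathbb E[UV])^2}{\mathbb E[UVW]}.$$

Let $B=\max\{\mathbb E[u^2v],\mathbb E[uv^2]\}$. Independence gives $\mathbb E[UV]=(1-\Delta)^n$ and $\mathbb E[UVW]\le B^n$. Hence

$$e_n^*\ge p(1-p)\left(\frac{(1-\Delta)^2}{B}\right)^n. \tag{5}$$

To bound $B$, note that

$$p\,\mathbb E[u^2v]+(1-p)\,\mathbb E[uv^2]=1-\Delta. \tag{6}$$

Cauchy–Schwarz gives $\mathbb E[u^2v]\ge(\mathbb E[uv])^2/\mathbb Ev=(1-\Delta)^2$. Substituting this into (6),

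$$\mathbb E[uv^2]\le\frac{(1-\Delta)(1-p+p\Delta)}{1-p}=\frac{(1-\Delta)^2}{1-\delta(p)}.$$

Exchanging the states gives $\mathbb E[u^2v]\le(1-\Delta)^2/(1-\delta(1-p))$. Since $\delta(\cdot)$ is increasing, $(1-\Delta)^2/B\ge1-\delta(r)$, and (5) gives the first claim.

In a symmetric problem the two third moments are equal. Then (6) gives $B=1-\Delta$, and (5) gives the second claim. ∎

### Propositions 1–6

**Proof of Proposition 1.** In state $T$, SC errs when $\sum_i(s_i-p)\le0$. By Markov's inequality and Lemma 1, this has probability at most $e^{-N\Phi(p,\Delta)}$. Exchanging the states bounds the error in state $F$ by $e^{-N\Phi(1-p,\Delta)}$.

By Lemma 3, both bounds are at most $e^{-N\Phi(r,\Delta)}$. The same lemma and $\delta(r)\ge\Delta$ give

$$e_N^{SC}\le e^{-N\Phi(r,\Delta)}\le(1-\delta(r))^{\eta(r)N}\le(1-\Delta)^{\eta(r)N}. \tag{7}$$

The symmetric bound follows in the same way from Lemma 2. ∎

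**Proof of Proposition 2.** Suppose first that $p\ge1/2$, and take $Q^\circ$. Let $g(s)=\mathbb E[Y\mid s]$. Since $s$ takes two values and $\mathbb Eg(s)=0$, there is a real $\beta$ with $g(s)=\beta(s-p)$. By Jensen's inequality and Lemma 1, for every $t\ge0$,

$$\mathbb E[e^{-tY}\mid T]\ge\mathbb E[e^{-t\beta(s-p)}\mid T]\ge e^{-\Phi(p,\Delta)}.$$

By (3), $I\le\Phi(p,\Delta)=\Phi(r,\Delta)$.

If $p<1/2$, take the one-sided service with the states exchanged, and apply the same calculation to $-Y$ in state $F$. If $\Pr(Y>0\mid F)>0$, the strict version of (3) gives $I\le\Phi(r,\Delta)$. Otherwise $Y\le0$ at both signals, since both occur in state $F$. The algorithm is then always wrong in state $T$, so $I=0$.

For the symmetric claim, take $x=\pm\sqrt\Delta$ with equal probability. Again $g$ is a multiple of $x$. Jensen's inequality and (4) give $\mathbb E[e^{-tY}\mid T]\ge\min_w\varphi_{\sqrt\Delta}(w)=\sqrt{1-\Delta}$, and (3) completes the proof. ∎

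**Proof of Proposition 3.** Write $\delta=\delta(r)$ and $\eta=\eta(r)$. If $N\ge n/\eta$, then (7) and Lemma 4 give

$$e_N^{SC}\le(1-\delta)^{n}\le \frac{e_n^*}{p(1-p)}.$$

The same two results give $I^{SC}\ge\eta\ln\frac1{1-\delta}\ge\eta I^*$. The price is therefore at most $1/\eta$.

For the lower bound, take the one-sided service from the proof of Proposition 2. Consider the rule that announces the state supported by conclusive evidence if anyone has found such evidence, and the other state otherwise. Its error is $r(1-\delta)^n$, so $I^*\ge\ln\frac1{1-\delta}$. Every surprise algorithm has $I\le\Phi(r,\Delta)$ on this service. Letting $\Delta\to0$ and applying Lemma 3 shows that its price is at least $1/\eta$.

In symmetric problems, Proposition 1 and Lemma 4 give $e_N^{SC}\le(1-\Delta)^n\le4e_n^*$ for $N\ge2n$. They also give $I^*\le2I^{SC}$.

To see that 2 is sharp, fix $y\in(0,1)$. Let $|x|=1$ with probability $1-\varepsilon$ and $|x|=y$ with probability $\varepsilon$, with symmetric signs. Following any fully informed forecaster gives $I^*\ge\ln(1/\varepsilon)$.

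In state $T$, a forecaster has $x=-y$ with probability $\varepsilon(1-y)/2$. If the first $\lfloor N/(1+y)\rfloor+1$ forecasters all have this signal, then $\sum_ix_i<0$ and SC errs. Hence

$$I^{SC}\le\frac1{1+y}\ln\frac2{\varepsilon(1-y)}.$$

Letting $\varepsilon\to0$ shows that the price is at least $1+y$. Now let $y\to1$. ∎

**Proof of Proposition 4.** Since $R$ is not the confidence scale, there is a posterior $s^*\in(0,1)$ at which some report $\rho\ne s^*$ has positive probability. Let $\kappa=|s^*-\rho|/2$.

Choose any novice service under which $s^*$ has positive probability. If $s^*=p$, the uninformative service will do. Otherwise use $s^*$ and one posterior on the other side of $p$, taking that posterior to be $1-s^*$ when $p=1/2$.

Let $Q_N$ be the population service with novice share $\varepsilon=\kappa/N$. Its slope lies in $[1-\varepsilon,1)$. Experts report 1 in state $T$ and 0 in state $F$, so $m_T\ge1-\varepsilon$ and $m_F\le\varepsilon$. Consequently,

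$$|Y|\le\varepsilon\ \text{ for every expert},\qquad |M(s^*)-s^*|\le\varepsilon. \tag{8}$$

Suppose that $\rho<s^*$. Let $\pi>0$ be the probability that a novice in state $T$ has posterior $s^*$ and reports $\rho$. Consider the event that the crowd consists of one such novice and $N-1$ experts. On this event, (8) gives

$$\sum_iY_i\le N\varepsilon-2\kappa=-\kappa<0,$$

so the algorithm errs. The probability of the event in state $T$ is

$$N\varepsilon\pi(1-\varepsilon)^{N-1}\ge\kappa\pi(1-\kappa)\ge\kappa\pi/2.$$

If $\rho>s^*$, the same argument in state $F$ gives $\sum_iY_i\ge\kappa>0$, with $\pi$ now defined in state $F$. In either case we may take $\gamma=(1-r)\kappa\pi/2$.

Finally, keep $Q_N$ fixed and split a crowd of size $jN$ into $j$ blocks of size $N$. The algorithm errs if the event above occurs in every block. Thus $e_{jN}\ge(1-r)(\kappa\pi/2)^j$, and

$$I\le\frac1N\ln\frac{2}{\kappa\pi}.$$

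Following any expert gives $I^*\ge\ln(N/\kappa)$. The ratio $I^*/I$ is therefore unbounded as $N\to\infty$. When $p=1/2$, each $Q_N$ is symmetric. ∎

**Proof of Proposition 5.** Suppose that $c(s)=s$ for every $s$. The mean contribution at posterior $s$ is then $(1-\Delta)(s-p)$, where $\Delta$ is the population slope. A type whose own service has slope $\Delta'$ has expected contribution $(1-\Delta)(1-p)\Delta'$ in state $T$ and $-(1-\Delta)p\Delta'$ in state $F$. A more informative service has a larger posterior variance, and hence a larger $\Delta'$, by Jensen's inequality. The algorithm therefore leverages expertise.

Conversely, suppose that $c(s^*)\ne s^*$, so that $s^*\in(0,1)$. Let experts be fully informed. Let novices have posteriors in $\{0,s^*,1\}$, with positive probability on $s^*$, and give them a population share $\varepsilon<|c(s^*)-s^*|/2$. The bounds (8) hold for this population.

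If $c(s^*)>s^*$, the mean contribution at $s^*$ is at least $c(s^*)-s^*-\varepsilon>\varepsilon$. It therefore exceeds the contribution of an expert in state $T$. In that state a novice either has posterior 1, and contributes exactly what an expert does, or has posterior $s^*$. Her expected contribution is thus strictly larger than an expert's. If $c(s^*)<s^*$, the same argument shows that the required inequality fails in state $F$. ∎

**Proof of Proposition 6.** Let $g(x)$ be the competing algorithm's mean contribution at $x=2s-1$. For an overconfident scale in a symmetric problem, $m_T+m_F=1$, so

$$g(x)=c(s)-\tfrac12-\tfrac12(m_T-m_F)\,x.$$

For majority voting, take $Y$ to be the vote minus $\frac12$, so that $g(x)=\frac12\operatorname{sign}x$. In both cases $g$ is odd and $g(x)/x$ is nonincreasing on $(0,1]$.

Fix $t\ge0$. For each positive $x$ in the support, let $J_x$ be the closed interval with endpoints $tg(x)/x$ and $\operatorname{artanh}(x)/x$, where $J_1=[tg(1),\infty)$. The first endpoint is nonincreasing in $x$ and the second is increasing. For $x<x'$, this gives $\sup J_x\ge\inf J_{x'}$ and $\sup J_{x'}\ge\inf J_x$. The finitely many intervals thus intersect pairwise, and so they have a common point $k$.

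For each such $x$, the point $kx$ lies between $tg(x)$ and the minimiser of $\varphi_x$, which is $+\infty$ when $x=1$. Hence $\varphi_x(kx)\le\varphi_x(tg(x))$. If $k<0$, then $\varphi_x(0)\le\varphi_x(kx)$, so we may take $k\ge0$. By (4) and Jensen's inequality,

$$\mathbb E[e^{-kx}\mid T]\le\mathbb E[e^{-tg(x)}\mid T]\le\mathbb E[e^{-tY}\mid T].$$

By Markov's inequality and symmetry, the error of SC in either state is at most $\mathbb E[e^{-kx}\mid T]^N$. Therefore

$$I^{SC}\ge\sup_{t\ge0}\big(-\ln\mathbb E[e^{-tY}\mid T]\big).$$

By (3), the right side is the competing algorithm's error exponent in state $T$, which is at least its overall exponent. ∎

[^1]: Meta-predictions here weight the two states by the true posterior, as they do in SP. This differs from the "fully adaptive" model of miscalibration in Section 2.5 of WMH, where the states are weighted by reported confidence.

[^2]: In information theory the one-sided service is called the Z-channel. In symmetric problems the two extremes are the binary symmetric channel and the erasure channel. These play similar roles in the literature on information combining (Sutskover et al. 2005).
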